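# A SHORT PROOF OF THE COMTE–MERLEVÈDE RISK BOUND FOR DISCRETE AND CONTINUOUS TIME β-MIXING PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main theorem of Comte and Merlevède (2002), a non asymptotic risk bound for a penalized projection estimator of the marginal density of a stationary β-mixing process. As in their paper, the density is bounded on the compact set of estimation, the collection of models is regular and of polynomial size, and $\beta_\tau\le(1+\tau)^{-(1+\theta)}$. Talagrand's inequality, Berbee's coupling and the Delyon–Viennet covariance inequality are replaced by one exponential supermartingale and a direct variance computation. A single argument covers discrete and continuous time, with the original penalty and the original constant in front of the bias. It needs $\theta>3$ in both cases, which relaxes the original condition in continuous time.

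**Mathematics Subject Classification.** 62G07, 62M99, 60E15.

*Keywords and phrases:* Projection estimator, model selection, absolute regularity, exponential supermartingale, continuous time, discrete time.

## 1. Introduction

Let $(X_\tau)$ be a strictly stationary process with marginal density $f$, observed at times $1,\dots,n$ or over a whole interval $[0,T]$. To estimate $f$ on a compact set without knowing its smoothness, one may compute projection estimators on several linear spaces and choose among them by penalization. The problem is to show that this choice balances bias and variance, up to constants, as well as the best space of the collection.

For independent data, Birgé and Massart [4] solved this problem by means of Talagrand's inequality [14]. Under β-mixing, Tribouley and Viennet [15] treated wavelet thresholding, and Comte and Merlevède [7] obtained the bound for general regular collections, in discrete and in continuous time. The proof of their main result ([7], Th. 3.1) has three external ingredients. Blocks of observations are made independent by the coupling of Berbee [3] and Bryc [6]. Their variances are bounded through the covariance inequality of Delyon [8] and Viennet [16]. Talagrand's inequality is then applied to the coupled blocks. The two kinds of observation are handled by separate couplings.

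Lerasle [11] later obtained a bound in probability for nested models in discrete time, with better constants and with weaker assumptions on $f$ and on the mixing rate. He uses the same three ingredients. Asin and Johannes [2], who study another selection rule, also rely on coupling and on Talagrand's inequality. We know of no earlier proof of the theorem of [7] that avoids these tools.

Our purpose is to prove this theorem with none of the three. The supremum to be controlled is a Euclidean norm. We smooth it into $(H^2+\|x\|^2)^{1/2}$ and add the blocks one at a time. At each step, replacing the conditional law of the new block by its marginal law costs a total variation distance, and we subtract this random cost in the exponent. Only unconditional second moments are then needed, and these follow from the definition of the mixing coefficients. The cost is the same for all models, so it is paid once.

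Several of these ideas have a history. Exponential supermartingales built on smooth functions of a norm appear in Pinelis [12]. Juditsky and Nemirovski [10] use a smoothed norm with a quadratic one-step bound, which is the closest precedent for (4.2) below. Rakhlin and Sridharan [13] obtain such pathwise bounds from regret inequalities. Janz [9] proves a Bernstein inequality for Hilbert valued martingales in terms of the trace and the operator norm of the predictable covariance. Agarwal and Duchi [1] compare conditional and marginal laws in total variation within a martingale argument for mixing data. Alternating blocks are classical (see Yu [18]), and the reduction of Section 2.4 is that of [4, 7]. Our contribution is the compensated inequality of Lemma 4.1, which holds for arbitrarily dependent vectors, and the proof built on it.

Section 2 fixes the assumptions and reduces the problem to the control of a norm. Section 3 states the theorem, and Section 4 contains the proofs. The results of [7] on α-mixing and on non regular collections are not considered.

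## 2. The framework

Let $A\subset\mathbb R$ be compact and $f_A=f\mathbb 1_A$. The norm and scalar product of $\mathbb L_2(A)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and its elements are extended by $0$ outside $A$. Lebesgue null sets can be ignored, since each $X_\tau$ has a density. We write $[z]$ and $\lceil z\rceil$ for the lower and upper integer parts of $z$. In continuous time the process is jointly measurable, $T\ge1$ and $n=[T]$.

### 2.1. Mixing assumptions

Let $d_{TV}(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$ be the total variation distance between two probability measures. It does not increase when both measures are mapped by the same function. For bounded measurable $h$,

$$\Big|\int h\,\mathrm d\mu-\int h\,\mathrm d\mu'\Big|\le(\sup h-\inf h)\,d_{TV}(\mu,\mu').\tag{2.1}$$

The β-mixing coefficient of the process at lag $\tau$ is

$$\beta_\tau=\frac12\sup\sum_{i,j}\big|\mathbb P(E_i\cap E'_j)-\mathbb P(E_i)\mathbb P(E'_j)\big|,$$

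where $(E_i)$ and $(E'_j)$ range over finite partitions measurable with respect to $\sigma(X_s,s\le u)$ and $\sigma(X_s,s\ge u+\tau)$. We use this definition in its usual total variation forms (Volkonskii and Rozanov [17]; see Bradley [5], Chap. 3). If $\xi$ and $\eta$ are finite dimensional random vectors measurable with respect to these two σ-algebras, then

$$d_{TV}(P_{(\xi,\eta)},P_\xi\otimes P_\eta)=\mathbb E\,d_{TV}(P_{\eta|\xi},P_\eta)\le\beta_\tau.\tag{2.2}$$

Here $P_\eta$ is the law of $\eta$ and $P_{\eta|\xi}$ its conditional law. The mixing is assumed to be arithmetical:

**[AR]** $\beta_\tau\le(1+\tau)^{-(1+\theta)}$ for all lags $\tau\ge0$.

We set $B=\int_0^\infty\beta_\tau\,\mathrm d\tau$ in continuous time and $B=\sum_{\tau\ge0}\beta_\tau$ in discrete time. These are the constants $A_2$ and $B_2$ of [7].

### 2.2. Collections of models

The assumptions on the finite collection $(S_m)_{m\in\mathcal M_n}$ are those of [7]:

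**[M1]** each $S_m$ is a linear subspace of $\mathbb L_2(A)$ of dimension $D_m$, with $1\le D_m\le n$;

**[M2]** $\|t\|_\infty\le\Phi_0\sqrt{\dim(S_m+S_{m'})}\,\|t\|$ for all $m,m'\in\mathcal M_n$ and all $t\in S_m+S_{m'}$;

**[M3]** for every $a>0$, $\sum_{m\in\mathcal M_n}\sqrt{D_m}\,\mathrm e^{-a\sqrt{D_m}}\le\Sigma(a)<\infty$, where $\Sigma(a)$ does not depend on $n$.

The orthogonal projection of $f_A$ on $S_m$ is denoted by $f_m$.

### 2.3. The estimators

In discrete time, put $T=n$ and $X_s=X_{\lceil s\rceil}$ for $0<s\le n$. This only serves to write sums as integrals: $\beta_\tau$ and $B$ still refer to the original sequence. In both cases $n\le T\le2n$, and the contrast and the centered empirical process are

$$\gamma_n(t)=\|t\|^2-\frac2T\int_0^Tt(X_s)\,\mathrm ds,\qquad\nu_n(t)=\frac1T\int_0^T\big[t(X_s)-\langle t,f_A\rangle\big]\,\mathrm ds.$$

Let $\hat f_m$ minimize $\gamma_n$ over $S_m$. The penalized estimator is

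$$\tilde f=\hat f_{\hat m},\qquad\hat m\in\operatorname*{Argmin}_{m\in\mathcal M_n}\big[\gamma_n(\hat f_m)+\operatorname{pen}(m)\big].\tag{2.3}$$

### 2.4. Sketch of proof

Fix $m\in\mathcal M_n$ and, for $m'\in\mathcal M_n$, let

$$Z(m')=\sup\{\nu_n(t):t\in S_m+S_{m'},\ \|t\|\le1\}.$$

We have $\gamma_n(t)=\|t-f_A\|^2-\|f_A\|^2-2\nu_n(t)$ and $\gamma_n(\tilde f)+\operatorname{pen}(\hat m)\le\gamma_n(f_m)+\operatorname{pen}(m)$. Hence

$$\|\tilde f-f_A\|^2\le\|f_m-f_A\|^2+2Z(\hat m)\big(\|\tilde f-f_A\|+\|f_m-f_A\|\big)+\operatorname{pen}(m)-\operatorname{pen}(\hat m).$$

Two applications of $2zx\le2z^2+x^2/2$ give

$$\|\tilde f-f_A\|^2\le3\|f_m-f_A\|^2+2\big[4Z(\hat m)^2+\operatorname{pen}(m)-\operatorname{pen}(\hat m)\big].\tag{2.4}$$

It remains to bound $4Z(m')^2$, for all $m'$ at once, by $\operatorname{pen}(m)+\operatorname{pen}(m')$ plus a random variable whose mean is of order $1/n$. This is done in Section 4.2, by writing $Z(m')$ as the norm of a sum over blocks of time.

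## 3. The result for regular collections of models

**Theorem 3.1.** *Assume* [M1–M3] *and $|\mathcal M_n|\le n^\epsilon$ for some $\epsilon>0$. Let the process, in discrete or in continuous time, be strictly stationary and satisfy* [AR] *with $\theta>3$. Suppose that it has a marginal density $f$ with $\|f_A\|_\infty<\infty$. Define $\tilde f$ by (2.3) with*

$$\operatorname{pen}(m)=\kappa\,\Phi_0^2B\,\frac{D_m}n,\qquad\kappa\ge320.$$

*Then*

$$\mathbb E\|\tilde f-f_A\|^2\le\inf_{m\in\mathcal M_n}\Big(3\|f_A-f_m\|^2+C\,\frac{D_m}n\Big),\tag{3.1}$$

*where $C$ depends only on $\kappa$, $\theta$, $B$, $\|f_A\|_\infty$ and on the constants $\Phi_0$, $\epsilon$, $\Sigma(\cdot)$ of the collection.*

**Remark 3.1.** This contains both cases, [Cβ] and [Dβ], of Theorem 3.1 in [7]. The value $320$ is the universal constant given in Section 6.2 of that paper. The dependence of $C$ on $\epsilon$ and $\Sigma(\cdot)$ is left implicit in their statement and appears in their proof.

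**Remark 3.2.** In continuous time, [7] requires $\theta>2\epsilon+3$, because a coupling error is paid for each model. Here the condition on $\theta$ does not involve the size of the collection. For $n$ models, $\theta>5$ becomes $\theta>3$.

## 4. Proofs

### 4.1. Two useful results

The first lemma takes the place of both coupling and Talagrand's inequality. Its moment assumptions are unconditional.

**Lemma 4.1.** *Let $Y_1,\dots,Y_p$ be centered random vectors in a Euclidean space, adapted to a filtration $(\mathcal G_k)_{0\le k\le p}$. Let $H,v>0$ be such that, for all $k$ and all $\|u\|\le1$,*

$$\|Y_k\|\le1,\qquad\mathbb E\|Y_k\|^2\le H^2/p,\qquad\mathbb E\langle u,Y_k\rangle^2\le v/p.$$

*Let $b_k\ge d_{TV}(P_{Y_k|\mathcal G_{k-1}},P_{Y_k})$ be $\mathcal G_{k-1}$-measurable. Then*

$$\mathbb E\Big(\Big\|\sum_{k=1}^pY_k\Big\|-3H-3\sum_{k=1}^pb_k\Big)_+^2\le4\,\mathrm e^{-H/4}+\frac{4v^2}{H^2}\,\mathrm e^{-H^2/(4v)}.\tag{4.1}$$

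*Proof of Lemma 4.1.* Let $\lambda=\frac12\min(1,H/v)$ and $g(x)=(H^2+\|x\|^2)^{1/2}$. Fix $x$, put $u=x/g(x)$, and set $\Delta(y)=g(x+y)-g(x)$ for $\|y\|\le1$. Then $\|u\|\le1$, and $|\Delta|\le1$ because $g$ is $1$-Lipschitz. By concavity of the square root,

$$\Delta(y)\le\frac{2\langle x,y\rangle+\|y\|^2}{2g(x)}\le\langle u,y\rangle+\frac{\|y\|^2}{2H}.\tag{4.2}$$

We use $\mathrm e^z-\mathrm e^{z'}\le\mathrm e^z(z-z')$ together with $\mathrm e^{\lambda\Delta}\le2$, and then $\mathrm e^z\le1+z+z^2$ for $|z|\le1$. This gives

$$\mathrm e^{\lambda\Delta(y)}\le\mathrm e^{\lambda\langle u,y\rangle}+\frac{\lambda\|y\|^2}H\le1+\lambda\langle u,y\rangle+\lambda^2\langle u,y\rangle^2+\frac{\lambda\|y\|^2}H.$$

The integral of $\mathrm e^{\lambda\Delta}$ against $P_{Y_k}$ is therefore at most $1+(\lambda^2v+\lambda H)/p\le1+3\lambda H/(2p)$. On the unit ball, $\mathrm e^{\lambda\Delta}$ varies by at most $2\sinh\lambda\le3\lambda$. By (2.1), integrating against $P_{Y_k|\mathcal G_{k-1}}$ instead adds at most $3\lambda b_k$, whatever $x$ is.

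Put $W_k=Y_1+\dots+Y_k$ and take $x=W_{k-1}$. We have shown that

$$\mathbb E\big[\mathrm e^{\lambda(g(W_k)-g(W_{k-1}))}\,\big|\,\mathcal G_{k-1}\big]\le\exp\Big(\frac{3\lambda H}{2p}+3\lambda b_k\Big).$$

Thus $\exp\big[\lambda\big(g(W_k)-H-\frac{3kH}{2p}-3\sum_{j\le k}b_j\big)\big]$ is a supermartingale starting at $1$. Since $g\ge\|\cdot\|$,

$$\mathbb E\exp\Big[\lambda\Big(\|W_p\|-3H-3\sum_{k=1}^pb_k\Big)\Big]\le\mathrm e^{-\lambda H/2}.$$

As $z_+^2\le\mathrm e^z$ for all real $z$, the left side of (4.1) is at most $\lambda^{-2}\mathrm e^{-\lambda H/2}$. Depending on the value of $\lambda$, this equals one or the other term on the right side. □

The second lemma checks the moment assumptions for a block of time. For an interval $I\subset(0,T]$, let $U_I$ be the random element of the finite dimensional space $\mathcal S=\sum_{m\in\mathcal M_n}S_m$ defined by

$$\langle U_I,t\rangle=\int_I\big[t(X_s)-\langle t,f_A\rangle\big]\,\mathrm ds,\qquad t\in\mathcal S.$$

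It is centered and, up to a null set, measurable with respect to $\sigma(X_s,s\in I)$. From now on $F=\|f_A\|_\infty$.

**Lemma 4.2.** *Under the assumptions of Theorem 3.1, let $\Pi$ be the orthogonal projection on $V=S_m+S_{m'}$ and let $L=\Phi_0\sqrt{D_m+D_{m'}}$. If $I$ has length $q>0$, then $Y=\Pi U_I/(2Lq)$ satisfies, for all $t\in V$ with $\|t\|\le1$,*

$$\|Y\|\le1,\qquad\mathbb E\|Y\|^2\le\frac Bq,\qquad\mathbb E\langle t,Y\rangle^2\le\frac{\sqrt F}{Lq}.$$

*Proof of Lemma 4.2.* By [M2], $|t|\le L$ for every $t$ in the unit ball of $V$, which gives the first bound. Taking the supremum over a countable dense subset of this ball shows that $\sum_j\varphi_j^2\le L^2$, where $(\varphi_j)$ is an orthonormal basis of $V$.

Let $\ell$ be the lag between $X_s$ and $X_{s'}$, that is $|s-s'|$ in continuous time and $|\lceil s\rceil-\lceil s'\rceil|$ in discrete time. For fixed $s$,

$$\int_I\beta_\ell\,\mathrm ds'\le2B,\qquad\int_I\sqrt{\beta_\ell}\,\mathrm ds'\le\int_I\frac{\mathrm ds'}{(1+\ell)^2}\le\max\Big(2,\frac{\pi^2}3-1\Big)\le2\sqrt2.$$

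The functions $\sum_j\varphi_j(x)\varphi_j(y)$ and $t(x)t(y)$ are bounded in absolute value by $L^2$, and $\operatorname{Var}t(X_s)\le F$. So (2.1), (2.2) and the Cauchy–Schwarz inequality yield

$$\sum_j\operatorname{cov}\big(\varphi_j(X_s),\varphi_j(X_{s'})\big)\le2L^2\beta_\ell,$$

$$\operatorname{cov}\big(t(X_s),t(X_{s'})\big)\le\min(F,2L^2\beta_\ell)\le L\sqrt{2F\beta_\ell}.$$

Integration over $I\times I$ gives $\mathbb E\|\Pi U_I\|^2\le4L^2Bq$ and $\mathbb E\langle t,U_I\rangle^2\le4L\sqrt F\,q$. Dividing by $4L^2q^2$ ends the proof. □

### 4.2. Proof of Theorem 3.1

Fix $m\in\mathcal M_n$. We may assume $B,F>0$. Otherwise every $Z(m')$ vanishes by Lemma 4.2, and (2.4) gives the result.

#### 4.2.1. *The blocks*

Set

$$p=\big\lceil n^{(\theta-1)/(\theta+1)}\big\rceil,\qquad q=\frac T{2p},\qquad H^2=\frac{Bp}q=\frac{2Bp^2}T.$$

Since $\theta>3$ and $n\le T\le2n$,

$$p^2\ge n,\qquad q\ge\tfrac14\,n^{2/(\theta+1)},\qquad H^2\ge B\,n^{(\theta-3)/(\theta+1)}.\tag{4.3}$$

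For $1\le k\le2p$, let $U_k=U_{((k-1)q,kq]}$ and $\mathcal H_k=\sigma(U_1,\dots,U_k)$. Let $\mathcal H_0$ and $\mathcal H_{-1}$ be trivial. Define

$$b_k=d_{TV}(P_{U_k|\mathcal H_{k-2}},P_{U_k}),\qquad\bar b=\frac1{2p}\sum_{k=1}^{2p}b_k\in[0,1].$$

These variables are common to all the models. In both time settings, a lag of at least $[q]$ separates block $k$ from blocks $1,\dots,k-2$. Hence $\mathbb Eb_k\le\beta_{[q]}\le q^{-(1+\theta)}$ by (2.2) and [AR], and (4.3) gives

$$\mathbb E\,\bar b^{\,2}\le\mathbb E\,\bar b\le4^{1+\theta}n^{-2}.\tag{4.4}$$

#### 4.2.2. *A bound for each model*

Let $m'\in\mathcal M_n$, take $\Pi$ and $L$ as in Lemma 4.2, and put $Y_k=\Pi U_k/(2Lq)$. Then

$$Z(m')=\frac1T\Big\|\Pi\sum_{k=1}^{2p}U_k\Big\|=\frac Lp\Big\|\sum_{k=1}^{2p}Y_k\Big\|.$$

As $Y_k$ is a function of $U_k$, we have $d_{TV}(P_{Y_k|\mathcal H_{k-2}},P_{Y_k})\le b_k$. In view of Lemma 4.2, we can apply Lemma 4.1 to $(Y_{2j-1},\mathcal H_{2j-1})_j$ and to $(Y_{2j},\mathcal H_{2j})_j$, with the above $H$ and with $v=p\sqrt F/(Lq)$. Let $R_1$ and $R_2$ be the two positive parts that appear in (4.1), and let $\rho(m')=L(R_1+R_2)/p$. The triangle inequality gives

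$$Z(m')\le\frac{6LH}p+6L\bar b+\rho(m').\tag{4.5}$$

Moreover $H^2/v=BL/\sqrt F$ and $(Lv)^2/(pH)^2=2F/(BT)$, so (4.1) gives

$$\mathbb E\,\rho(m')^2\le\frac{16L^2}{p^2}\,\mathrm e^{-H/4}+\frac{32F}{BT}\,\mathrm e^{-BL/(4\sqrt F)}.$$

We sum over $m'$, using $\Phi_0^2D_{m'}\le L^2\le2\Phi_0^2n$, (4.3) and [M3]:

$$\sum_{m'\in\mathcal M_n}\mathbb E\,\rho(m')^2\le32\,\Phi_0^2\,n^\epsilon\,\mathrm e^{-H/4}+\frac{32F}{Bn}\,\Sigma\Big(\frac{B\Phi_0}{4\sqrt F}\Big)\le\frac{C_1}n.\tag{4.6}$$

The last step holds because, by (4.3), $H$ grows at least like a positive power of $n$. The constant $C_1$ depends only on $\theta$, $B$, $F$, $\Phi_0$, $\epsilon$ and $\Sigma(\cdot)$.

#### 4.2.3. *Conclusion*

Square (4.5) by means of $(3x+y+z)^2\le10x^2+20y^2+20z^2$, with $x=2LH/p$. Since $H^2/p^2=2B/T$ and $\kappa\ge320$,

$$\begin{aligned}4Z(m')^2&\le\frac{320BL^2}T+2880\,L^2\,\bar b^{\,2}+80\,\rho(m')^2\\&\le\operatorname{pen}(m)+\operatorname{pen}(m')+5760\,\Phi_0^2\,n\,\bar b^{\,2}+80\sum_{m''\in\mathcal M_n}\rho(m'')^2.\end{aligned}$$

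The last two terms do not depend on $m'$. By (4.4) and (4.6), their sum has mean at most $C_2/n$, with $C_2=5760\cdot4^{1+\theta}\Phi_0^2+80C_1$. Taking $m'=\hat m$ and inserting the bound in (2.4), we obtain

$$\mathbb E\|\tilde f-f_A\|^2\le3\|f_A-f_m\|^2+4\operatorname{pen}(m)+\frac{2C_2}n.$$

Since $m$ is arbitrary and $D_m\ge1$, this proves (3.1) with $C=4\kappa\Phi_0^2B+2C_2$. □
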